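# Optimal Rates for Asynchronous Distributed Learning Based on Parameter Exchanges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asynchronous methods in which a master averages the latest parameters of the machines can be tuned without knowing the delays, but their known rate is that of plain gradient descent. We determine how far this rate can be improved by stationary rules that act linearly on quadratics, a class that includes momentum, local steps, control variates and ADMM. Let $\kappa$ be the condition number. Among rules that treat all machines alike and do not use their number, the factor $(\kappa-1)/(\kappa+1)$ per epoch of the basic gradient rule is exactly optimal. If such a rule merely stays bounded under constant delays, it needs $\Omega(\kappa\log(1/\varepsilon))$ rounds even when no delay occurs. For rules designed for $M$ machines, the optimal number of epochs is $\Theta(\min\{\kappa,\sqrt{M\kappa}\}\log(1/\varepsilon))$. The upper bound comes from an accelerated rule that converges under unbounded delays on all smooth strongly convex losses.

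## 1 Introduction

When a training set is spread over $M$ machines, learning a shared parameter amounts to minimizing

$$
\mathcal L(w)=\sum_{i=1}^M\mathcal L_i(w),\qquad w\in\mathbb R^d, \tag{1}
$$

where only machine $i$ has access to $\mathcal L_i$. We consider losses that are $\mu$-strongly convex and $L$-smooth, and write

$$
\kappa=\frac L\mu,\qquad q=\frac{\kappa-1}{\kappa+1}.
$$

Joshi, Iutzeler and Amini [10] proposed to solve (1) by exchanging parameters. Each machine takes a gradient step from an outdated average, and the master averages the latest results. They proved convergence under bounded delays with a stepsize that does not depend on the bound. Mishchenko et al. [12,13] removed the bound and obtained a contraction by $q$ per *epoch*, the time needed to renew all the information in the system. This gives $O(\kappa\log(1/\varepsilon))$ epochs, whereas a synchronous method needs only $O(\sqrt\kappa\log(1/\varepsilon))$ rounds [14].

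The natural question is whether one can accelerate and still ignore the delays. Numbering the rounds and waiting for every machine achieves $\sqrt\kappa$, but restores the synchronization one wanted to remove. The accelerated methods of [6,7,9] are tuned to the delay or to a bound on it. Gürbüzbalaban et al. [7] also show that the heavy-ball and Nesterov recursions lose their $\sqrt\kappa$ rate under a fixed delay, and that a modified recursion recovers it when the delay is known. The Nesterov method of [16] allows arbitrary delays, but requires diagonal dominance and a small momentum. The general lower bounds for communication rounds [2] and delayed gradients [3] correspond to $\sqrt\kappa$ epochs. To our knowledge, the range between $\sqrt\kappa$ and $\kappa$ has remained open.

In this paper, we close this gap for stationary linear rules, with any message size and any fixed amount of local computation. If the rule does not use the identity or the number of the machines, then the gradient rule of [10] is exactly optimal. For these rules, tolerance to delays also excludes acceleration in a perfectly synchronous run (Theorem 1). If the rule may use this information, the optimal complexity becomes $\min\{\kappa,\sqrt{M\kappa}\}$ (Theorems 2 and 3). Acceleration is therefore possible precisely when $M$ is small compared with $\kappa$.

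Our class of rules follows the stationary linear model of [1]. We treat long delays as free phases, as in the theory of delay-independent stability [8], and let an adversary keep several outdated values available, as in [4]. The hard problem for Theorem 2 adapts the chains of [2,17]. The accelerated rule is obtained by transposing the linear structure of Point-SAGA [5].

Section 2 describes the rules and proves the lower bounds. Section 3 gives two algorithms that match them.

## 2 Asynchronous Distributed Strategies

We first describe the class of strategies, and then bound their rates in the two settings above.

### 2.1 Description

Machine $i$ holds a parameter $v_i\in(\mathbb R^d)^N$. Its $N$ blocks may contain a model, momentum terms or dual variables. A rule is given by local maps $T_i$ and a row $C\in\mathbb R^{1\times N}$, which combines the blocks into an output.

> **Parameter exchange rule**
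>
> (**Local step**) at each $i$: $\quad v_i^{k+1}=T_i\big(v_i^k,\,z^{k-d_i^k}\big)$
>
> (**Master step**) $\quad z^{k+1}=\frac1M\sum_{i=1}^M v_i^{k+1}$. Broadcast $z^{k+1}$ and output $w^{k+1}=Cz^{k+1}$.

The *initial data* are the $v_i^0$, whose average is $z^0$, and the broadcasts $z^t$, $t<0$, that are still in transit. Simultaneous updates can be listed one after the other, as in [10]. When $T_i$ ignores its first argument, a silent machine is one whose delay grows by one at each tick.

**Assumption 1 (on the functions).** Each $\mathcal L_i$ is $\mu$-strongly convex and $L$-smooth, with $0<\mu<L$. The minimizer of (1) is denoted by $w^\star$.

**Assumption 2 (on the delays).** The $d_i^k$ are nonnegative integers, and $k-d_i^k\to\infty$ for every $i$.

Let $k_0=\min_{i,k}(k-d_i^k)$. Let $k_{m+1}$ be the smallest $k\ge1$ such that $t-1-d_i^{t-1}\ge k_m$ for all $i$ and all $t\ge k$. *Epoch $m$* is the interval $[k_m,k_{m+1})$. Under constant delays with maximum $D$, every epoch has $D+1$ ticks. The *rate* of a run is

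$$
\limsup_{m\to\infty}\Big(\max_{k_m\le k<k_{m+1}}\|w^k-w^\star\|\Big)^{1/m}.
$$

**Assumption 3 (on the algorithm).** There are continuous functions $E_i,A_i:[\mu,L]\to\mathbb R^{N\times N}$ and $B_i:[\mu,L]\to\mathbb R^N$ with the following properties.

a. In every dimension, if $\mathcal L_i(w)=\frac12\langle w,H_iw\rangle-\langle c_i,w\rangle$, then
$$
T_i(v,z)=E_i(H_i)v+A_i(H_i)z+B_i(H_i)c_i .
$$
Here each scalar entry of $E_i,A_i,B_i$ is applied to the symmetric matrix $H_i$ through its eigenvalues.

b. Every $E_i(h)$ has spectral radius less than one.

Part (a) holds for any fixed finite composition of linear combinations, local gradients and local proximal steps. The coefficients may depend on $\mu$ and $L$. Part (b) says that a machine which keeps reading the same broadcast eventually settles. For example:

- Gradient and momentum steps applied to $z$ have $E=0$.
- ADMM in Douglas–Rachford form, $T_i(v,z)=v+\operatorname{prox}_{\gamma\mathcal L_i}(2z-v)-z$, has $E(h)=\gamma h/(1+\gamma h)$.
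- SCAFFOLD [11] with $r$ exact local steps of size $\gamma\le1/L$ has a matrix $E(h)$ with eigenvalues $0$ and $1-\frac1r\sum_{l=0}^{r-1}(1-\gamma h)^l$.

An *equilibrium* consists of $v_i^\star$ with average $z^\star$ such that $v_i^\star=T_i(v_i^\star,z^\star)$. A rule *guarantees the rate* $\rho\in(0,1)$ if there is a constant $K$ with the following property. Every quadratic problem satisfying Assumption 1 has an equilibrium with $Cz^\star=w^\star$, and all runs whose initial data are each within distance $R$ of their equilibrium values satisfy

$$
\|w^k-w^\star\|\le K\rho^mR\qquad\text{for all }m\ge1,\ k\ge k_m. \tag{2}
$$

The constant $K$ may depend on the rule and on $M,\mu,L$. It may not depend on the problem, its dimension or the delays.

The known guarantee has this form. Suppose that the $T_i$ depend only on $z$ and that, in some norm,

$$
\Big\|\frac1M\sum_{j=1}^MT_j(z^{(j)})-z^\star\Big\|\le\rho\max_j\|z^{(j)}-z^\star\|\qquad\text{for all }z^{(1)},\dots,z^{(M)}. \tag{3}
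$$

Induction on $k$ shows that $\|z^k-z^\star\|$ never exceeds its largest initial value. Induction on $m$ then gives the factor $\rho^m$ from time $k_m$ on, as in [12]. The gradient rule $T_i(z)=z-\frac2{\mu+L}\nabla\mathcal L_i(z)$ satisfies (3) with $\rho=q$, since each $T_i$ is $q$-Lipschitz and their average fixes $w^\star$.

### 2.2 Optimality of the gradient rule

A rule is *scale-free* if it is defined for all $M$, and $N,C,E_i,A_i,B_i$ depend neither on $i$ nor on $M$. All the examples above are scale-free.

We only need the following *test problems*, in dimension $d=1$. A rational fraction $p\in(0,1)$ of the machines has the loss $\frac L2w^2$, and the others have $\frac\mu2w^2-w$. Thus

$$
w^\star=\frac{1-p}{h(p)},\qquad h(p)=\mu+p(L-\mu).
$$

All runs in this subsection start from zero initial data. The rule is *consistent* if, without delays, $w^k\to w^\star$ on every test problem.

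**Theorem 1 (Optimality).** *Consider a consistent scale-free rule satisfying Assumption 3.*

*(a) For every $\varepsilon>0$, there are a test problem and constant delays for which the rate is at least $q-\varepsilon$.*

*(b) Suppose that $(w^k)$ is bounded for every test problem and all constant delays. Then the supremum over test problems of the rate without delays is at least*
$$
\frac{q^2}{2-q^2}\ \ge\ q^4 .
$$

We first encode the rule in a rational function. For $h\in\{\mu,L\}$, put

$$
G_h(\zeta)=\zeta(I-\zeta E(h))^{-1}A(h),\qquad g(\zeta)=\zeta(I-\zeta E(\mu))^{-1}B(\mu),
$$

and define

$$
F(\zeta,a,b)=C\big(I-aG_\mu(\zeta)-bG_L(\zeta)\big)^{-1}g(\zeta)=\sum_{n\ge1}f_n(a,b)\,\zeta^n .
$$

Since $G_h(0)=0$, each $f_n$ is a polynomial of degree at most $n$.

Give the delay $d_1$ to the machines of curvature $\mu$, and $d_2$ to the others. If $Z(\zeta)=\sum_kz^k\zeta^k$, the parameters of the two kinds of machine have generating functions $\zeta^{d_1}G_\mu Z+g/(1-\zeta)$ and $\zeta^{d_2}G_LZ$. Averaging and solving for $Z$ gives, near $\zeta=0$,

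$$
\sum_{k\ge1}(w^k-w^{k-1})\zeta^k=(1-p)\,F\big(\zeta,(1-p)\zeta^{d_1},p\zeta^{d_2}\big). \tag{4}
$$

Taking $d_1=d_2=0$, consistency becomes

$$
\sum_{n\ge1}f_n(1-p,p)=\frac1{h(p)}\qquad\text{for all rational }p\in(0,1). \tag{5}
$$

Write $F=P/Q$ with $P,Q\in\mathbb C[\zeta,a,b]$ coprime. One valid denominator for $F$ is $\det(I-aG_\mu-bG_L)$ times a sufficiently high power of $\det(I-\zeta E(\mu))\det(I-\zeta E(L))$. Since $Q$ divides it, Assumption 3(b) gives

$$
Q(0,a,b)\ne0\ \text{ for all }a,b,\qquad Q(\zeta,0,0)\neq0\ \text{ for }|\zeta|\le1. \tag{6}
$$

The next lemma shows that delays can turn the averaging weights $1-p$ and $p$ into complex numbers with arbitrary phases.

**Lemma 1.** *If $Q(\zeta_0,a_0,b_0)=0$ and $|\zeta_0|=1$, then the supremum of the rates over test problems and constant delays is at least $1/(|a_0|+|b_0|)$.*

*Proof.* By (6), $r=|a_0|+|b_0|$ is positive. Write $a_0=r(1-p_0)\alpha$ and $b_0=rp_0\beta$, with $p_0\in[0,1]$ and $|\alpha|=|\beta|=1$. Consider the polynomial

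$$
t\mapsto Q\big(\xi,\,t(1-p)\alpha,\,tp\beta\big).
$$

For $(\xi,p)=(\zeta_0,p_0)$, it vanishes at $r$ and not at $0$. By Hurwitz's theorem, it has a root $t_0\ne0$ as close to $r$ as we wish whenever $(\xi,p)$ is close enough to $(\zeta_0,p_0)$.

We choose $(\xi,p)$ so that $P$ does not cancel this root. The common zeros of $P$ and $Q$ form an algebraic set of dimension at most one. Hence, for all but finitely many $\xi$, only finitely many common zeros have the form $(\xi,a,b)$. Take such a $\xi$ on the unit circle, not a root of unity. Then take a rational $p\in(0,1)$ such that $p/(1-p)$ differs from $|b/a|$ at each of these common zeros with $a\neq0$. It follows that

$$
P\big(\xi,t_0(1-p)\alpha,t_0p\beta\big)\ne0 .
$$

Every tail of the sequence $(\xi^j)_j$ is dense in the unit circle. There is therefore a sequence of pairs $d_1\le d_2$ with

$$
d_1\to\infty,\qquad d_2/d_1\to1,\qquad \xi^{d_1}\to\alpha,\qquad\xi^{d_2}\to\beta .
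$$

Indeed, first choose $d_2-d_1$ so that $\xi^{d_2-d_1}$ is close to $\beta/\alpha$, and then choose $d_1$ much larger.

Substitute $\zeta=\xi e^{\tau/d_1}$. Along this sequence, locally uniformly in $\tau\in\mathbb C$,

$$
\big(\zeta,(1-p)\zeta^{d_1},p\zeta^{d_2}\big)\ \longrightarrow\ \big(\xi,e^\tau(1-p)\alpha,e^\tau p\beta\big).
$$

By Hurwitz's theorem again, there are points $\tau\to\log t_0$ at which $Q$ vanishes on the left-hand triple while $P$ does not. The radius of convergence of (4) is thus at most $e^{\operatorname{Re}\tau/d_1}$, so

$$
\limsup_k|w^k-w^\star|^{1/k}\ \ge\ \limsup_k|w^k-w^{k-1}|^{1/k}\ \ge\ e^{-\operatorname{Re}\tau/d_1}.
$$

An epoch has $d_2+1$ ticks. The rate is therefore at least $e^{-(d_2+1)\operatorname{Re}\tau/d_1}$, which tends to $1/|t_0|$. Since $t_0$ is arbitrarily close to $r$, the lemma follows. ∎

*Proof of Theorem 1.* (a) By (5) and Abel's theorem,

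$$
Q(1,1-p,p)=h(p)\,P(1,1-p,p)
$$

for all rational $p\in(0,1)$. Both sides are polynomials, so this holds for every $p$. Put $s=1/(\kappa-1)$. Since $h(-s)=0$, we get $Q(1,1+s,-s)=0$. Lemma 1 applies with $|a_0|+|b_0|=1+2s=1/q$.

(b) We bound the polynomials $\varphi_n(p)=f_n(1-p,p)$ in two ways and interpolate. Fix $\theta\in(0,1)$. The constants below may depend on $\theta$, but not on $n$.

*First bound.* A bounded run has rate at most one. By Lemma 1, $Q$ has no zero with $|\zeta|=1$ and $|a|+|b|<1$. By the argument principle, the number of zeros of $Q(\cdot,a,b)$ in the unit disc is then constant on the connected set $|a|+|b|<1$. By (6), this number is zero. Cauchy's estimate gives $|f_n(a,b)|\le K_1$ whenever $|a|+|b|\le\theta$.

For $|a|+|b|\ge\theta$, apply the maximum principle to $t^{-n}f_n(ta,tb)$ on the region $|t|\ge\theta/(|a|+|b|)$, including $t=\infty$, and evaluate at $t=1$. With $(a,b)=(1-p,p)$, we obtain

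$$
|\varphi_n(p)|\le K_1\,\theta^{-n}\big(|p|+|1-p|\big)^n\qquad\text{for all }p\in\mathbb C. \tag{7}
$$

*Second bound.* Let $\rho>0$ bound the rates of all runs without delays. Write $F(\zeta,1-p,p)=\widetilde P/\widetilde Q$ with $\widetilde P,\widetilde Q\in\mathbb C[\zeta,p]$ coprime. These polynomials have finitely many common zeros, and $\widetilde Q(0,p)$ never vanishes by (6).

Thus, for all but finitely many rational $p\in(0,1)$, every zero of $\widetilde Q(\cdot,p)$ is a pole of (4) with $d_1=d_2=0$. Such a zero has modulus at least $1/\rho$. Hurwitz's theorem extends this bound on the zeros to every $p\in[0,1]$. Compactness and Cauchy's estimate give

$$
|\varphi_n(p)|\le K_2\,\theta^{-n}\rho^n\qquad\text{for all }p\in[0,1]. \tag{8}
$$

*Interpolation.* The map

$$
p(y)=\tfrac14\big(2-y-y^{-1}\big) \tag{9}
$$

sends the unit circle onto $[0,1]$, and the circle $|y|=e^\eta$ onto the ellipse $|p|+|1-p|=\cosh\eta$. Define $\eta_0>0$ by $\cosh\eta_0=1/q$, and suppose that $\rho\cosh2\eta_0<1$.

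Apply Hadamard's three-circle theorem to $\varphi_n(p(y))$, using (8) on $|y|=1$ and (7) on $|y|=e^{2\eta_0}$. For $1\le|y|\le e^{\eta_0}$, that is, on the filled ellipse $|p|+|1-p|\le1/q$, it gives

$$
|\varphi_n(p)|\le K_3\,\theta^{-n}(\rho\cosh2\eta_0)^{n/2}.
$$

For $\theta$ close to one, $\sum_n\varphi_n$ therefore converges uniformly there to a bounded function, holomorphic in the interior. By (5), this function equals $1/h(p)$ in the interior. But $1/h(p)$ is unbounded near the boundary point $-s$, a contradiction. Hence

$$
\rho\ge\frac1{\cosh2\eta_0}=\frac{q^2}{2-q^2}.
$$

The last inequality of the theorem is equivalent to $(1-q^2)^2\ge0$. ∎

The gradient rule attains the bound in (a), so no scale-free use of momentum, dual variables or local work improves its worst-case rate at all. By (b), every tuning of the methods listed in Section 2.1 whose worst-case synchronous rate is below $q^4$ diverges for some constant delays.

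### 2.3 Rules designed for a given number of machines

We now fix $M$, and allow the rule to depend on $M$ and to give each machine its own role.

**Theorem 2 (Lower bound).** *Let $M\ge2$ and $\kappa\ge2$. If a rule satisfying Assumption 3 guarantees the rate $\rho$, then*
$$
1-\rho\ \le\ \frac{2000}{\min\{\kappa,\sqrt{M\kappa}\}} .
$$
*This remains true if (2) is required only for bounded delay sequences in which $k-d_i^k$ is nondecreasing for every $i$.*

The proof shows that a rule which tolerates all delays must also be stable when each epoch is replaced by the work of one random machine. For a quadratic problem, put

$$
\hat A_i=(I-E_i(H_i))^{-1}A_i(H_i),\qquad \hat B_i=(I-E_i(H_i))^{-1}B_i(H_i).
$$

Let $i_1,i_2,\dots$ be independent and uniform in $\{1,\dots,M\}$.

**Lemma 2.** *For every unit vector $u\in\mathbb R^d$ and every $m\ge1$,*
$$
\mathbb E\,\big\|(C\hat A_{i_1}\cdots\hat A_{i_m})^\top u\big\|\le K\rho^m. \tag{10}
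$$
*Moreover,*
$$
w^\star=\sum_{m\ge0}\mathbb E\big[C\hat A_{i_1}\cdots\hat A_{i_m}\hat B_{i_{m+1}}c_{i_{m+1}}\big]. \tag{11}
$$

*Proof.* Subtract the equilibrium from all variables, so that the recursion is homogeneous. Suppose that each machine $i$ reads a fixed value $y_i$ for $r$ consecutive ticks. By Assumption 3(b), the master's value tends to $\frac1M\sum_i\hat A_iy_i$ as $r\to\infty$, uniformly over bounded inputs and starting parameters.

Start with $v_i^0=0$ and with $M^m$ broadcasts $y_{\mathbf i}$ in transit, each of norm at most one. They are indexed by the words $\mathbf i$ of length $m$ over $\{1,\dots,M\}$, in lexicographic order.

We run $m$ stages. Stage $j$ goes through the words $\mathbf i$ of length $m-j$ in lexicographic order. For each of them, every machine $i$ reads $y_{\mathbf ii}$ for $r$ ticks, and the master's final value is named $y_{\mathbf i}$. After stage $m$ there are no further delays.

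These delays are bounded, and each machine reads its broadcasts in chronological order. Each stage reads only values from the preceding one, so by induction $k_j$ is at most the first time of stage $j$. Hence (2) gives $\|Cy_\emptyset\|\le K\rho^m$. Letting $r\to\infty$, we obtain

$$
\big\|\mathbb E[C\hat A_{i_1}\cdots\hat A_{i_m}y_{i_1\dots i_m}]\big\|\le K\rho^m .
$$

Choose $y_{i_1\dots i_m}$ to be a unit vector aligned with $(C\hat A_{i_1}\cdots\hat A_{i_m})^\top u$, and take the inner product with $u$. This proves (10).

The equilibrium satisfies $z^\star=\mathbb E[\hat A_{i_1}z^\star+\hat B_{i_1}c_{i_1}]$. Iterate this identity and apply $C$. The remainder tends to zero by (10), which proves (11). ∎

*Proof of Theorem 2.* Let $S=\min\{M,\lfloor\kappa\rfloor\}\ge2$. Form $S$ disjoint groups of $\lfloor M/S\rfloor$ machines. Let $\ell(i)\in\{1,\dots,S\}$ be the group of machine $i$, with $\ell(i)=0$ for any machine left over.

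*The problem.* Fix $n\ge1$. The parameter space is the orthogonal sum of one copy of $\mathbb R^{n+1}$, with basis $e_0,\dots,e_n$, for every $\sigma\in\{1,\dots,S\}^n$. On copy $\sigma$, set

$$
H_i=\mu I+\frac{L-\mu}4\sum_{j:\ \sigma_j=\ell(i)}(e_j-e_{j-1})(e_j-e_{j-1})^\top .
$$

Each copy is thus a path whose $j$-th edge belongs to group $\sigma_j$. The Laplacian $\Lambda$ of a path has norm at most $4$, so $\mu I\preceq H_i\preceq LI$.

Let $u$ have the component $S^{-n/2}e_0$ in every copy. Let all the $c_i$ equal the vector $c$ that has the component $S^{-n/2}e_n$ in every copy. Both $u$ and $c$ are unit vectors.

*Its solution.* On every copy, the average Hessian is $\mu I+\nu\Lambda$, where

$$
\nu=\frac{(L-\mu)\lfloor M/S\rfloor}{4M}\ge\frac{L-\mu}{8S}.
$$

Define $\eta>0$ by $\cosh\eta=1+\mu/(2\nu)$. The first $n$ equations of $(\mu I+\nu\Lambda)x=e_n$ give

$$
x_j=x_0\,\frac{\cosh(\eta j+\eta/2)}{\cosh(\eta/2)},
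$$

and this ratio of hyperbolic cosines lies between $1$ and $e^{\eta n}$. Summing all the equations gives $\mu\sum_jx_j=1$. Therefore

$$
\langle u,w^\star\rangle=x_0\ge\frac{e^{-\eta n}}{\mu(n+1)}. \tag{12}
$$

*What one word can reach.* Say that the word $i_1\dots i_{m+1}$ *crosses* $\sigma$ if there are positions $1\le t_1\le\dots\le t_n\le m+1$ with $\ell(i_{t_j})=\sigma_j$ for all $j$. A function of $H_i$ couples two vertices only if all the edges between them belong to group $\ell(i)$. Hence only the copies crossed by the word contribute to

$$
\langle u,C\hat A_{i_1}\cdots\hat A_{i_m}\hat B_{i_{m+1}}c\rangle .
$$

Fix the word and draw $\sigma$ uniformly. Set $t_0=1$, and let $t_j$ be the first position $t\ge t_{j-1}$ with $\ell(i_t)=\sigma_j$, or $\infty$ if there is none. The word crosses $\sigma$ exactly when $t_n\le m+1$.

Given $\sigma_1,\dots,\sigma_{j-1}$ with $t_{j-1}<\infty$, two different values of $\sigma_j$ cannot give the same finite increment $t_j-t_{j-1}$. With $\rho^\infty=0$, it follows that

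$$
\mathbb E_\sigma\big[\rho^{\,t_j-t_{j-1}}\mid\sigma_1,\dots,\sigma_{j-1}\big]\le\psi:=\frac{1+\rho+\dots+\rho^{S-1}}S .
$$

Thus $\mathbb E_\sigma[\rho^{\,t_n-1}]\le\psi^n$. By Markov's inequality, the word crosses at most a fraction $\rho^{-m}\psi^n$ of the copies. The projection of $c$ on these copies has norm at most $\rho^{-m/2}\psi^{n/2}$.

*Conclusion.* The last bound holds for every word. Also, $\|\hat B_i\|$ is bounded independently of $n$, by continuity and Assumption 3(b). Lemma 2 therefore gives

$$
\langle u,w^\star\rangle\le K'\sum_{m\ge0}\rho^m\rho^{-m/2}\psi^{n/2}=\frac{K'\psi^{n/2}}{1-\sqrt\rho},
$$

with $K'$ independent of $n$. Comparing with (12) as $n\to\infty$ yields $\psi\ge e^{-2\eta}$.

By concavity, $1-\rho^j\ge\frac jS(1-\rho^S)=j(1-\rho)\psi$ for $0\le j\le S$. Averaging over $0\le j<S$ gives $1-\psi\ge\frac{S-1}2(1-\rho)\psi$. Hence

$$
1-\rho\le\frac{2(e^{2\eta}-1)}{S-1}\le\frac{8e^\eta\sinh\eta}S .
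$$

Finally, $\cosh\eta-1\le4S/(\kappa-1)\le8S/\kappa\le8$. It follows that $e^\eta\le18$ and $\sinh\eta\le9\sqrt{S/\kappa}$, so $1-\rho\le1296/\sqrt{S\kappa}$. Since $S\ge\frac12\min\{M,\kappa\}$, the theorem follows. ∎

## 3 Applications

We now give two local steps. The first matches Theorem 2, and the second matches Theorem 1(b). The master step is unchanged.

### 3.1 Accelerated Parameter Exchange for Strongly Convex Losses

The shared parameter is $z=(x,u_1,\dots,u_M)$, and the output is $x$. The block $u_j$ estimates $-\gamma\nabla\mathcal L_j(w^\star)$. It travels through the average, so that machine $j$ has only a weight $1/M$ in its renewal. Recall that $\operatorname{prox}_{\gamma\mathcal L_j}(a)$ is the minimizer of $\gamma\mathcal L_j(w)+\frac12\|w-a\|^2$.

> **Algorithm 1: local step in machine $j$**
>
> **Parameter:** $\gamma=1/\sqrt{M\mu L}$
>
> **Receive** a possibly outdated $(x,u_1,\dots,u_M)$ from the master
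>
> **Compute** $y\leftarrow u_j+\operatorname{prox}_{\gamma\mathcal L_j}(x-u_j)$
>
> **Update** $u_j'\leftarrow y-y/M$, and $u_i'\leftarrow u_i-y/M$ for $i\ne j$
>
> **Send** $(y,u_1',\dots,u_M')$ to the master

For the analysis, put

$$
\delta=\frac1{M+\sqrt{M\kappa}},\qquad\lambda=1-\delta,\qquad\omega=\frac{1-M\delta}\lambda\in(0,1],
$$

and define

$$
\|z\|_\omega^2=\|x\|^2+\omega\sum_i\|u_i\|^2 .
$$

Let $z^\star=(w^\star,u_1^\star,\dots,u_M^\star)$, where $u_i^\star=-\gamma\nabla\mathcal L_i(w^\star)$.

**Theorem 3 (Convergence).** *Let $M\ge2$, and let Assumptions 1 and 2 hold. The losses need not be quadratic. Then Algorithm 1 satisfies*
$$
\|w^k-w^\star\|^2\le\Big(1-\frac1{M+\sqrt{M\kappa}}\Big)^m\max_{k_0\le t\le0}\|z^t-z^\star\|_\omega^2\qquad\text{for all }k\ge k_m .
$$

*Proof.* We prove (3) in the norm $\|\cdot\|_\omega$, with $\rho=\sqrt\lambda$. Suppose that machine $j$ reads $z^{(j)}$ and computes $y_j$, and let $\bar y=\frac1M\sum_jy_j$. The average $z^+$ of the messages has the blocks

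$$
x^+=\bar y,\qquad u_i^+=\frac1M\Big(\sum_{j\ne i}u_i^{(j)}+y_i-\bar y\Big). \tag{13}
$$

If all machines read $z^\star$, every proximal point equals $w^\star$. Then $y_j=w^\star+u_j^\star$ and $\bar y=w^\star$, so $z^+=z^\star$. From now on, all variables denote differences from these values. Formula (13) remains valid by linearity.

*The local step.* Let $w^\star+\Delta$ be the proximal point computed by machine $j$. The map $\nabla\mathcal L_j-\frac{L+\mu}2\mathrm{Id}$ is $\frac{L-\mu}2$-Lipschitz. Its increment from $w^\star$ to $w^\star+\Delta$ is therefore the image of $\Delta$ under a symmetric matrix of norm at most $\frac{L-\mu}2$, namely a multiple of a reflection or of the identity. Hence

$$
\nabla\mathcal L_j(w^\star+\Delta)-\nabla\mathcal L_j(w^\star)=H\Delta
$$

for some symmetric $H$ with $\mu I\preceq H\preceq LI$.

The optimality condition of the proximal point reads $(I+\gamma H)\Delta=x^{(j)}-u_j^{(j)}$. Since $y_j=u_j^{(j)}+\Delta$, we get

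$$
y_j=(I+\gamma H)^{-1}\big(x^{(j)}+\gamma Hu_j^{(j)}\big).
$$

Every eigenvalue $t$ of $\gamma H$ lies in $[1/\sqrt{M\kappa},\sqrt{\kappa/M}]$, so

$$
\frac1\lambda=1+\frac1{M-1+\sqrt{M\kappa}}\le1+t,\qquad\frac1{\lambda\omega}=1+\sqrt{\frac M\kappa}\le1+\frac1t .
$$

Together these give $1+t^2/\omega\le\lambda(1+t)^2$. The Cauchy–Schwarz inequality in an eigenbasis of $H$ then yields

$$
\|y_j\|^2\le\lambda\big(\|x^{(j)}\|^2+\omega\|u_j^{(j)}\|^2\big). \tag{14}
$$

*The master step.* Apply the Cauchy–Schwarz inequality to $u_i^+$ in (13), with the weight $1$ on each $u_i^{(j)}$ and the weight $\lambda\omega$ on $y_i-\bar y$. The weights sum to $M-1+\lambda\omega=M\lambda$, so

$$
\omega\|u_i^+\|^2\le\frac1M\Big(\lambda\omega\sum_{j\ne i}\|u_i^{(j)}\|^2+\|y_i-\bar y\|^2\Big).
$$

Sum over $i$ and add $\|x^+\|^2=\|\bar y\|^2$. Using $\|\bar y\|^2+\frac1M\sum_i\|y_i-\bar y\|^2=\frac1M\sum_j\|y_j\|^2$ and then (14), we obtain

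$$
\|z^+\|_\omega^2\le\frac1M\sum_j\Big(\|y_j\|^2+\lambda\omega\sum_{i\ne j}\|u_i^{(j)}\|^2\Big)\le\frac\lambda M\sum_j\|z^{(j)}\|_\omega^2 .
$$

This proves (3), and the theorem follows. ∎

**Corollary 1 (Optimal complexity).** *For $M\ge2$ and $\kappa\ge2$, let $\rho^\star$ be the infimum of the rates guaranteed by rules satisfying Assumption 3. Then*
$$
\frac1{4\min\{\kappa,\sqrt{M\kappa}\}}\ \le\ 1-\rho^\star\ \le\ \frac{2000}{\min\{\kappa,\sqrt{M\kappa}\}} .
$$

*Proof.* If $M\le\kappa$, use Algorithm 1. It satisfies Assumption 3 with $E_i=0$, and $1-\sqrt\lambda\ge\delta/2\ge1/(4\sqrt{M\kappa})$. If $M>\kappa$, use the gradient rule, for which $1-q\ge1/\kappa$. The other inequality is Theorem 2. ∎

Exact proximal steps are not needed. Let $M\le\kappa$, so that $\omega\ge\frac12$, and approximate the proximal point by gradient descent started at the received $x$. In the notation of the proof, the initial distance is

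$$
\|x^{(j)}-\Delta\|\le\|x^{(j)}\|+\|u_j^{(j)}\|\le2\|z^{(j)}\|_\omega .
$$

The subproblem has condition number at most $1+\sqrt{\kappa/M}$. A fixed number $O(\sqrt{\kappa/M}\log\kappa)$ of steps therefore multiplies this distance by at most $\delta/8$. By (13), errors $\epsilon_j$ in the $y_j$ change $z^+$ by at most $\max_j\|\epsilon_j\|$ in the norm $\|\cdot\|_\omega$. Hence (3) still holds with $\rho=1-\delta/4$.

### 3.2 Pipelined Momentum for Constant Delays

The bound in Theorem 1(b) is $1-(8+o(1))/\kappa$, whereas $q=1-(2+o(1))/\kappa$. We show that the constant $8$ is the right one under the hypothesis of that statement. Consider the heavy-ball map [15]

$$
\Phi_j(x,x^-)=\big(x-\gamma\nabla\mathcal L_j(x)+\beta(x-x^-),\ x\big),
$$

with $\gamma=4/(\sqrt L+\sqrt\mu)^2$ and $\sqrt\beta=(\sqrt\kappa-1)/(\sqrt\kappa+1)=e^{-\eta_0}$. Let $n\ge2$ be the smallest integer such that

$$
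\max_{\eta\ge0}\,(\eta-n\log\cosh\eta)<\eta_0 . \tag{15}
$$

> **Algorithm 2: local step in machine $j$**
>
> **Receive** $(s_1,\dots,s_n)$ from the master, each $s_l$ being a pair $(x,x^-)$
>
> **Send** $(\Phi_j(s_n),s_1,\dots,s_{n-1})$ to the master

The output is the first entry of $s_1$. This rule is scale-free.

**Proposition 1.** *On every scalar quadratic problem satisfying Assumption 1, Algorithm 2 converges to $w^\star$ under all constant delays. Without delays, its rate is at most $e^{-\eta_0/n}$, which equals $1-(8+o(1))/\kappa$ as $\kappa\to\infty$.*

*Proof.* Let $W(h)$ be the linear part of the heavy-ball map at curvature $h$. With $p=p(y)$ as in (9), the matrix $W(h(p))$ has determinant $\beta$ and trace $\sqrt\beta\,(y+y^{-1})$. Its spectral radius is thus $e^{\eta-\eta_0}$ when $|y|=e^\eta\ge1$.

The matrix $A(h)$ of Algorithm 2 is affine in $h$. For curvatures $h_i\in[\mu,L]$, delays $d_i$ and $|\zeta|\le1$, we can therefore write

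$$
\frac1M\sum_i\zeta^{d_i+1}A(h_i)=aA(\mu)+bA(L),\qquad|a|+|b|\le1 .
$$

If $a+b=0$, this matrix is nilpotent. Otherwise, put $p=b/(a+b)$ and define $\eta\ge0$ by $\cosh\eta=|p|+|1-p|$, so that $|a+b|\le1/\cosh\eta$. The $n$-th power of the matrix is block diagonal, with blocks $(a+b)^nW(h(p))$. Their spectral radius is at most $e^{\eta-\eta_0}/\cosh^n\eta$, which is less than one by (15).

Hence $I-\frac1M\sum_i\zeta^{d_i+1}A(h_i)$ is invertible for $|\zeta|\le1$. The delayed recursion is therefore stable, and converges to its equilibrium $s_l=(w^\star,w^\star)$.

Without delays, the iteration matrix corresponds to $a+b=1$ and $p\in[0,1]$, so its spectral radius is $e^{-\eta_0/n}$. The maximum in (15) is attained at $\tanh\eta=1/n$ and equals $(1+o(1))/(2n)$. Since $\eta_0\sim2/\sqrt\kappa$, we get $\eta_0/n\sim2\eta_0^2\sim8/\kappa$. ∎

## 4 Conclusion

We determined the cost of ignoring delays in stationary linear parameter exchange. Among scale-free rules, a single local gradient step is exactly optimal, and any rule that tolerates all constant delays is at most four times faster than gradient descent in the synchronous worst case. For rules designed for $M$ machines, the optimal number of epochs is of order $\min\{\kappa,\sqrt{M\kappa}\}\log(1/\varepsilon)$.

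The lower bounds use the non-blocking delay model of [10], in which a machine keeps working while messages are in transit. They do not cover protocols that wait for a reply after each message, or rules outside Assumption 3, such as those that use round numbers or estimate curvature. Algorithm 1 sends $M+1$ vectors per message, and it remains open whether a bounded number suffices for the same rate.
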